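# Sharp Limits of Optimal Subsampling for Iterative High-dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative solvers for high-dimensional ridge regression can adapt their feature sampling probabilities to the current residual. We determine how much this gains over the best probabilities fixed in advance. In a high-dimensional limit with deterministic data, each iteration after the first can gain a factor $\pi/2$ in squared error. No regular sampling rule gains more than $2e^{\gamma}\approx3.56$ per iteration, even if it knows the exact solution. Both bounds are attained for every number of iterations, and the probabilities that are optimal for one step can be suboptimal for three or more. We also prove a finite-sample bound with the factor $2/\pi$ for the practical two step algorithm, valid for every design and response.

## 1. Introduction

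For a response $y\in\mathbb R^n$, a design matrix $A\in\mathbb R^{n\times p}$ with $p>n$, and $\lambda>0$, ridge regression minimizes $\|y-A\beta\|^2+\lambda\|\beta\|^2$. Its solution is

$$\hat\beta_{rls}=A^T(AA^T+\lambda I)^{-1}y .$$

Forming $AA^T$ takes $O(n^2p)$ operations. Iterative sketching [1, 2] replaces it by $ASS^TA^T$, where $S$ has $r\ll p$ columns, and corrects the residual repeatedly. Chowdhury et al. [3] let $S$ sample features by their leverage or ridge leverage scores. Kacham and Woodruff [4] analyzed fresh oblivious sketches.

Following the optimal subsampling approach of [5], Li and Niu [6] let the probabilities depend on the current error $e$ of the coefficient vector:

$$\pi_i\propto|e_i|\,\|A_i\| .$$

They estimated $e$ from a pilot sample and observed faster convergence than with leverage scores. Their error bounds, however, assume that these probabilities are comparable to the leverage scores, and so show no gain.

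Recently, Ma et al. [7] replaced $\|A_i\|$ by the square root of the ridge leverage score. They bounded the error by a product of factors that depend on the random trajectory. They observed that these factors are close to $2/\pi$, and explained this under the assumption that the normalized entries of $e$ are nearly Gaussian. They left a priori bounds as an open question. Adaptive probabilities have also been studied for coordinate descent and sketch-and-project methods [8, 9].

The rules in [6, 7] optimize one step, and neither paper bounds what other rules could achieve. In this paper, we optimize over $m$ steps. Let $g\sim N(0,1)$, let $\gamma$ be Euler's constant, and set

$$c_k=\big(\mathrm E|g|^{2/k}\big)^k,\qquad\text{so that}\qquad c_1=1,\quad c_2=\frac2\pi,\quad c_k\downarrow\frac1{2e^\gamma}.$$

Under the conditions of Section 2, we prove that asymptotically

$$c_1c_2\cdots c_m\ \le\ \frac{\text{best squared error with residual-dependent probabilities}}{\text{best squared error with probabilities fixed in advance}}\ \le\ \Big(\frac2\pi\Big)^{m-1}.$$

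The comparison is made on each instance, and neither side can be improved. The squared error scales as $r^{-m}$, so adapting to the residual is never worth more than a $3.57$-fold increase in the sampling size.

Section 2 finds the best fixed probabilities and states the lower bound. Section 3 gives the upper bounds, including an a priori bound of the kind requested in [7]. Section 4 solves two extremal examples. All proofs are in the appendices.

We use the following notation. The $i$-th column and row of a matrix $B$ are $B_i$ and $B^i$, and $\|\cdot\|$ is the Euclidean or spectral norm. We assume that $\hat\beta_{rls}\ne0$ and that $A$ has no zero column. Let $A=U\Sigma V^T$ be the thin SVD, $\rho$ the rank, and $\tau_i=\|V^i\|^2$. Define

$$H=A^T(AA^T+\lambda I)^{-1}A,\qquad d=\operatorname{tr}H^2,\qquad \kappa=\frac{\|H\|^2}{d},\qquad \mu_i=\frac{\|H_i\|^2}{d},\qquad P_{ij}=\frac{H_{ij}^2}{\|H_i\|^2}.$$

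The ridge leverage scores are $H_{ii}$, and $d\le d_\lambda:=\operatorname{tr}H$. The matrix $P$ is stochastic and reversible with respect to $\mu$. Operations on vectors are entrywise, $\langle a\rangle=\sum_i\mu_ia_i$, and $\mu(G)=\langle1_G\rangle$. The symbol $o_p(1)$ denotes convergence to zero in probability, and $O_p(1)$ boundedness in probability.

## 2. Optimal Subsampling over Several Iterations

### 2.1. Algorithm and Optimal Schedules

**Algorithm 1 (Iterative random sampling).**

*Input:* $A$, $y$, $\lambda$, the sampling size $r$ and the iteration number $m$. *Output:* $\hat\beta_m$.

Set $z_0=0$. For $t=1,\dots,m$:

1. Compute $b_t=y-AA^Tz_{t-1}-\lambda z_{t-1}$.
2. Choose a positive probability vector $\pi_t$ and draw $J_1,\dots,J_r$ independently from it.
3. Form $S_t\in\mathbb R^{p\times r}$, whose $l$-th column has the single nonzero entry $(r\pi_{t,J_l})^{-1/2}$ in row $J_l$.
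4. Set $z_t=z_{t-1}+(AS_tS_t^TA^T+\lambda I)^{-1}b_t$ and $\hat\beta_t=A^Tz_t$.

A *rule* chooses $\pi_t$ as any function of the data, the earlier draws and independent randomness. In particular, it may use the exact error $e_{t-1}=\hat\beta_{rls}-\hat\beta_{t-1}$, where $e_0=\hat\beta_{rls}$. A *schedule* is a rule whose vectors $\pi_1,\dots,\pi_m$ are deterministic. They may still depend on $A$ and $y$.

We measure the error by

$$R_t=\Big(\frac rd\Big)^t\frac{\|e_t\|^2}{\|e_0\|^2},$$

and compare it with the value of a convex program,

$$F_m=\frac1{d^m\|e_0\|^2}\ \inf_{\pi_1,\dots,\pi_m}\ \sum_{i_0,\dots,i_m}e_{0,i_0}^2\prod_{t=1}^m\frac{H_{i_ti_{t-1}}^2}{\pi_{t,i_{t-1}}}. \tag{2.1}$$

For $m=1$ this is the A-optimal design problem, with solution $\pi_{1,i}\propto|e_{0,i}|\,\|H_i\|$. Lemma A.1 gives

$$\prod_{i=1}^p\Big(\frac{e_{0,i}^2}{\mu_i\|e_0\|^2}\Big)^{\mu_i}\le F_m\le F_1=\frac{\big(\sum_i\sqrt{\mu_i}\,|e_{0,i}|\big)^2}{\|e_0\|^2}\le1. \tag{2.2}$$

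Limits are taken along a sequence of deterministic problems $(A,y,\lambda,r)$, with $m$ fixed.

**Condition 2.1.** $r/(\rho\log2\rho)\to\infty$ and $\kappa\to0$.

**Condition 2.2.** A rule is *regular* if

- (a) $r\pi_{t,j}\ge K\tau_j$ for all $t$ and $j$, where $K$ is deterministic and $K/\log2\rho\to\infty$;
- (b) $R_t=O_p(1)$ for $t<m$.

**Remark 2.1.** The condition $\kappa\to0$ says that the stable rank of $H$ grows. Nothing is assumed about coherence, conditioning or the ratio $p/n$.

Part (a) is the usual condition for $S_t$ to be an accurate subspace embedding. The error bounds of [6] impose it with $K$ of order $\epsilon^{-2}\log(\rho/\delta)$. Part (b) asks that the intermediate errors also decay at the order $d/r$ per step. Given (a), it holds whenever $\pi_t\ge\eta\mu$ for a fixed $\eta>0$, however small; see Lemma A.2.

**Theorem 2.1.** *Under Condition 2.1, every regular schedule satisfies $R_m\ge F_m-o_p(1)$. Conversely, for every $\theta>0$ there are a regular schedule and events $\Omega$ with $\Pr(\Omega)\to1$ such that $\mathrm E(R_m1_\Omega)\le F_m+\theta+o(1)$.*

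**Remark 2.2.** The left side of (2.2) does not depend on $m$. If $\hat\beta_{rls}$ has no zero entry, knowing it therefore gives a schedule only a one-time gain. The contraction per step is $d/r$. The proof shows that this is already achieved, up to a factor $1-\eta$, by the response-free probabilities $(1-\eta)\mu+\eta\tau/\rho$.

### 2.2. Error Analysis for Arbitrary Rules

The following lower bound is our main result.

**Theorem 2.2.** *Under Condition 2.1, every regular rule satisfies*

$$R_m\ge c_1c_2\cdots c_m\,F_m-o_p(1).$$

*In particular, $R_m\ge(2e^\gamma)^{-(m-1)}F_m-o_p(1)$.*

**Remark 2.3.** The proof rests on a convexity property of (2.1). With $k$ steps left, the $(k+1)$-th root of the optimal cost is a norm of the vector $|e|^{2/(k+1)}$. Each step makes the entries of $e$ nearly Gaussian. Jensen's inequality for this norm then limits what a rule can gain by seeing them, whatever their correlations. The limiting constant $\exp(\mathrm E\log g^2)$ arises in a similar way in Barvinok's analysis of Gaussian permanent estimators [10].

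Theorem 2.2 has an additive error, so it is informative when $F_m$ stays away from zero. It also does not cover rules that violate Condition 2.2(b). Both restrictions disappear for fixed data and a Poisson number of draws.

**Theorem 2.3.** *Fix $A$, $y$, $\lambda$ and $m$. Let each step use an independent Poisson$(r)$ number of draws, with the same weights as before. Then every rule satisfying Condition 2.2(a) has*

$$\liminf_{r\to\infty}\mathrm ER_m\ge c_1\cdots c_mF_m>0 .$$

*The second assertion of Theorem 2.1 also holds in this setting.*

## 3. Two Step Iterative Algorithm

The exact error is unknown in practice. The following algorithm estimates it from one pilot sample, as in [6], and uses a defensive mixture, as in [7].

**Algorithm 2 (Two step iterative sampling).**

*Input:* that of Algorithm 1, a positive probability vector $\nu$, positive weight vectors $a_1,\dots,a_m$, a pilot size $r_0$, and $\eta\in(0,1)$.

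*Step 1.* Form $S_0$ from $r_0$ draws from $\nu$, and let $C=(AS_0S_0^TA^T+\lambda I)^{-1}$.

*Step 2.* Run Algorithm 1 with $\tilde e_{t-1}=A^TCb_t$ and

$$\pi_{t,i}=(1-\eta)\frac{a_{t,i}|\tilde e_{t-1,i}|}{\sum_ja_{t,j}|\tilde e_{t-1,j}|}+\eta\nu_i .$$

Take $\pi_t=\nu$ if $\tilde e_{t-1}=0$.

We first give a finite-sample bound, which needs neither condition of Section 2.

**Theorem 3.1.** *Let $a_t=\sqrt\nu$, $D=\max_iH_{ii}/\nu_i$, $\eta\le1/10$ and $\delta\in(0,1)$. Suppose that*

$$r,\ r_0\ \ge\ 3\eta^{-3}D\log\frac{2\rho(m+1)}{\delta}.$$

*Then there is an event $\Omega$ of probability at least $1-\delta$ such that*

$$\mathrm E\big(\|\hat\beta_m-\hat\beta_{rls}\|\,1_\Omega\big)\le(1+9\eta)^m\Big(\frac2\pi\Big)^{(m-1)/2}\Big(\frac Dr\Big)^{m/2}\|\hat\beta_{rls}\| .$$

**Remark 3.1.** For $\nu_i=H_{ii}/d_\lambda$, this is the mixture method of [7], and $D=d_\lambda$. The a priori contraction factor for its squared error in [7] is of order $d_\lambda/(\eta r)$, which is worse than their bound for ridge leverage sampling. Theorem 3.1 gives the rate $(2/\pi+O(\eta))\,d_\lambda/r$, with no assumption on the trajectory.

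For $\nu_i=\|A_i\|^2/\|A\|_F^2$, Algorithm 2 is the method of [6] with a mixture added, and $D\le\|A\|_F^2/\lambda$.

With suitable weights, the same factor is gained over the best schedule.

**Theorem 3.2.** *Assume Condition 2.1, and let $\nu=(\mu+\tau/\rho)/2$ and $r_0/(\rho\log2\rho)\to\infty$. For every $\theta>0$ there are $\eta$ and deterministic weights $a_t$ for which Algorithm 2 is regular and*

$$R_m\le(2/\pi)^{m-1}F_m+\theta+o_p(1).$$

*For the weights $a_{t,i}=\|H_i\|$ and any fixed $\eta$, it is regular and*

$$R_m\le(1-\eta)^{-m}(2/\pi)^{m-1}F_1+o_p(1). \tag{3.1}$$

**Remark 3.2.** Since $c_1c_2=2/\pi$, Theorems 2.2 and 3.2 match for $m=2$. The optimal error after two steps is thus $(2/\pi)F_2$ on every instance. The general weights come from a near-minimizer of (2.1). They serve to identify the optimum, and we do not claim that they are cheap to compute.

## 4. Examples

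This section shows that both constants are sharp. All values are exact limits, and no simulation is involved.

### 4.1. Example 1: Well-mixed Features

Let $\vartheta$ be the norm of $P$ on the vectors of mean zero in $L^2(\mu)$.

**Theorem 4.1.** *If Condition 2.1 holds and $\vartheta\to0$, every regular rule satisfies $R_m\ge(2/\pi)^{m-1}F_1-o_p(1)$.*

By (3.1), the A-optimal probabilities are then optimal for every $m$.

For a concrete case, let the columns of $A$ be all $2^n$ sign vectors, with $n\to\infty$, and let $y$ be the first coordinate vector. Then $\mu$ is uniform, $\kappa=1/n$, and $F_m=1$ by (2.2). Moreover,

$$P_{ij}=\frac{(A_i^TA_j)^2}{np}=\frac1p\Big(1+\frac2n\sum_{k<l}A_{ki}A_{li}A_{kj}A_{lj}\Big).$$

The functions $i\mapsto A_{ki}A_{li}$ are orthonormal in $L^2(\mu)$ and have mean zero, so $\vartheta=2/n$. Hence the constant in Theorem 3.2 cannot be improved.

### 4.2. Example 2: Repeated Orthogonal Features

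Let $A=[I_n,\dots,I_n]$ and $y=(1,\dots,1)^T$. Again $\mu=\tau/\rho$ is uniform, $\kappa=1/n$ and $F_m=1$. Put

$$\omega_t=\prod_{j=0}^{t-1}\mathrm E|g|^{2^{-j}}=\frac{2^{2^{-t}-1}}{\Gamma(1+2^{-t})}\ \longrightarrow\ \frac12 .$$

The closed form follows by telescoping $\mathrm E|g|^s=2^{-s/2}\Gamma(1+s)/\Gamma(1+s/2)$.

**Theorem 4.2.** *Assume Condition 2.1 for this example. Mix each rule below with the uniform distribution, giving the latter a fixed weight $\eta\le1/2$. Both rules are then regular.*

*(i) The rule $\pi_{t,i}\propto|e_{t-1,i}|^{2/(m-t+2)}$ has $R_m\le(1-\eta)^{-m}c_1\cdots c_m+o_p(1)$.*

*(ii) For every $\theta>0$ and all sufficiently small $\eta$, the rule $\pi_{t,i}\propto|e_{t-1,i}|$ has*

$$\Big|R_m-\omega_{m-1}\prod_{t<m}\omega_t\Big|\le\theta+o_p(1).$$

Part (i) shows that Theorem 2.2 is sharp. The ideal rules of [6] and [7] both reduce to the rule in (ii). They are therefore not optimal over several steps, as Table 1 shows.

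**Table 1.** Limits of $R_m$, with $\eta\to0$ taken last. The best schedule has limit $1$ in both examples.

| Design and rule | $m=2$ | $m=3$ | $m=4$ | Factor per step as $m\to\infty$ |
|---|---|---|---|---|
| Example 1, optimal rule | 0.637 | 0.405 | 0.258 | $2/\pi$ |
| Example 2, one-step optimal rule | 0.637 | 0.343 | 0.175 | $1/2$ |
| Example 2, optimal rule | 0.637 | 0.329 | 0.150 | $1/(2e^\gamma)$ |

## Appendix A. Proof of Theorem 2.1

We need four lemmas. Normalize the errors and probabilities by

$$x_t=\Big(\frac rd\Big)^{t/2}\frac{e_t}{\|e_0\|\sqrt\mu},\qquad q_t=\frac{\pi_t}\mu .$$

Then $R_t=\langle x_t^2\rangle$, $R_0=1$ and $\langle q_t\rangle=1$. For a vector $a\ge0$, define

$$\Phi_0(a)=\langle a\rangle,\qquad\Phi_k(a)=\inf\big\{\Phi_{k-1}\big(P(a/q)\big):\ q>0,\ \langle q\rangle\le1\big\}.$$

Let $I_0,I_1,\dots$ be the Markov chain with kernel $P$ and $I_0\sim\mu$. By reversibility,

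$$\Phi_k(a)=\inf_{q_1,\dots,q_k}\mathrm E\,\frac{a(I_0)}{q_1(I_0)\cdots q_k(I_{k-1})}. \tag{A.1}$$

Since $H_{ij}^2/\pi_{t,j}=dP_{ji}/q_{t,j}$, we have $F_m=\Phi_m(x_0^2)$.

**Lemma A.1.** *The function $N_k(u)=\Phi_k(|u|^{k+1})^{1/(k+1)}$ is a norm, monotone in $|u|$, and*

$$\langle|u|\rangle\le N_k(u)\le\langle|u|^{k+1}\rangle^{1/(k+1)} .$$

*For $k\ge1$ we have $\Phi_k(x^2)\le\langle|x|\rangle^2$. If also $\langle x^2\rangle\le L$ and $\mu(G^c)\le\delta$, then*

$$\Phi_k(x^21_G)^{1/(k+1)}\ge\Phi_k(x^2)^{1/(k+1)}-(L\delta)^{1/(k+1)}. \tag{A.2}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, the scalar function $|u|^{k+1}/s^k$ is jointly convex and nonincreasing in $s>0$. The geometric mean is concave, so $|u|^{k+1}/(q_1\cdots q_k)$ is jointly convex. Expectation and partial minimization preserve convexity. Thus $N_k^{k+1}$ is convex, even and homogeneous of degree $k+1$, which makes $N_k$ a seminorm. Monotonicity follows from (A.1).

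Hölder's inequality with $k+1$ factors, together with $\mathrm Eq_t(I_{t-1})\le1$, gives the lower bound. Taking all $q_t=1$ gives the upper bound. Letting $q_1$ approach $|x|/\langle|x|\rangle$ instead gives $\Phi_k(x^2)\le\langle|x|\rangle^2$.

Finally, $\Phi_k(x^21_{G^c})\le\langle|x|1_{G^c}\rangle^2\le L\delta$, so (A.2) follows from the triangle inequality. ∎

In particular, $F_m\ge\langle|x_0|^{2/(m+1)}\rangle^{m+1}\ge\exp\langle\log x_0^2\rangle$, and (2.2) follows.

We now consider a single step. Write $x,e$ for the state before it and $x',e'$ for the state after it. Let $\pi_j=\mu_jq_j$ be its probabilities, $\pi(G)=\sum_{j\in G}\pi_j$, $W=SS^T$ and $w=x/\sqrt q$. Define

$$\xi_i=\sum_{l=1}^r\big(b_{iJ_l}-\mathrm Eb_{iJ_l}\big),\qquad b_{ij}=\frac{H_{ij}w_j}{\sqrt{d\mu_i\,r\pi_j}} .$$

The vector $\xi=\xi(w)$ is linear in $w$. It equals $H(W-I)e$, normalized in the same way as $x'$.

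From $H=VV^TH$ we get $P_{ij}\le\tau_j$ and $\mu_j\le\kappa\tau_j$. Under Condition 2.2(a), therefore,

$$r\pi_jb_{ij}^2=P_{ij}w_j^2,\qquad r\pi_j\ge KP_{ij},\qquad r\pi_j\ge K\mu_j/\kappa. \tag{A.3}$$

The asymptotic statements about a single step assume Conditions 2.1 and 2.2(a). Their error terms are uniform over the states, probabilities and weights satisfying the stated bounds. They may thus be applied conditionally on the past.

**Lemma A.2.** *For every sample,*

$$e'=H(W-I)(e-e'). \tag{A.4}$$

*Moreover $\mathrm E\xi^2\le Pw^2$ entrywise, and there is a deterministic $\epsilon\to0$ such that, with probability $1-o(1)$,*

$$\langle(x'-\xi)^2\rangle\le\epsilon^2\langle x'^2\rangle. \tag{A.5}$$

*Proof.* Let $M=AA^T+\lambda I$, and let $\Delta,\Delta'$ be the errors $M^{-1}y-z$ before and after the step. The update says that $(M+A(W-I)A^T)(\Delta-\Delta')=M\Delta$. Hence $M\Delta'=A(W-I)(e-e')$, which gives (A.4). The variance bound follows from (A.3).

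Let $Y\in\mathbb R^{p\times\rho}$ satisfy $\|Y\|\le1$ and $r\pi_j\ge K\|Y^j\|^2$. Then $Y^T(W-I)Y$ is a sum of independent centered symmetric matrices of norm at most $1/K$, with total variance at most $1/K$. The matrix Bernstein inequality [11] gives

$$\Pr\big(\|Y^T(W-I)Y\|>\epsilon\big)\le2\rho\,e^{-K\epsilon^2/3},\qquad0<\epsilon\le1. \tag{A.6}$$

Take $Y=V$ and $\epsilon=(K^{-1}\log2\rho)^{1/4}$. Since $e'$ lies in the range of $V$, we obtain $\|H(W-I)e'\|\le\epsilon\|e'\|$ with probability $1-o(1)$. This is (A.5). ∎

If $q\ge\eta$, then $\mathrm E\langle\xi^2\rangle\le\langle x^2\rangle/\eta$. Together with (A.5), this proves the last claim of Remark 2.1.

**Lemma A.3.** *Fix $T$, $B$ and a bounded function $\psi$ with three bounded derivatives. Let $w$ be any vector with $w^2\le T$ on a set $G$ with $\pi(G)\ge1/2$. Let $\sigma^2=P(w^21_G)$ and $|f|\le B$. Then there is a random vector $c$, equal to zero if $G=\{1,\dots,p\}$, such that*

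$$\langle f\psi(\xi)\rangle=\langle f\,\mathrm E_g\psi(c+\sigma g)\rangle+o_p(1).$$

*Proof.* Condition on the positions and values of the draws outside $G$, and let $c$ be the conditional mean of $\xi$. The remaining $N$ draws are independent, with law $\pi_j/\pi(G)$ on $G$. The ratio $a=N/(r\pi(G))$ is at most $2$, has mean $1$, and has variance at most $2/r$.

*The conditional mean.* The conditional variance of $\xi_i$ is $a\sigma_i^2-N\bar b_i^{\,2}$, where $\bar b_i=\sum_{j\in G}\pi_jb_{ij}/\pi(G)$. By the definition of $b_{ij}$,

$$N\langle\bar b^{\,2}\rangle\le\frac{N\kappa}{r\pi(G)^2}\sum_{j\in G}\pi_jw_j^2\le2\kappa T .$$

By (A.3), $|b_{ij}|\le\sqrt{T/K}$ for $j\in G$. Lindeberg's replacement argument therefore replaces $\xi_i$ by a Gaussian with the same mean and variance, at a cost $O(K^{-1/2})$ in $\mathrm E\psi(\xi_i)$. Changing that variance by $v$ costs at most $\|\psi''\|_\infty|v|/2$. So the conditional mean of $\langle f\psi(\xi)\rangle$ has the stated form, up to $O(K^{-1/2}+\kappa+|a-1|)$.

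*The conditional variance.* Delete one of the $N$ summands $b_{\cdot J}$ from $\xi$. This changes $\langle f\psi(\xi)\rangle$ by $\langle\alpha b_{\cdot J}\rangle+O(\langle b_{\cdot J}^2\rangle)$, where $\alpha$ is independent of $J$ and $|\alpha|\le B\|\psi'\|_\infty$. Averaging over $J$ and using (A.3),

$$N\,\mathrm E_J\langle\alpha b_{\cdot J}\rangle^2=\frac ad\sum_{j\in G}w_j^2\big(H(\sqrt\mu\,\alpha)\big)_j^2\le2T\kappa\langle\alpha^2\rangle,$$

$$N\,\mathrm E_J\langle b_{\cdot J}^2\rangle^2=a\sum_{j\in G}\frac{\mu_j^2w_j^4}{r\pi_j}\le\frac{2T^2\kappa}K .$$

By the Efron–Stein inequality, the conditional variance is $O(\kappa)$. ∎

The next lemma also covers rules that give very small probabilities to some features.

**Lemma A.4.** *Fix $L\ge1$ and $\delta\in(0,1)$. There is $T=T(L,\delta)$ such that the following hold whenever $\langle x^2\rangle\le L$, with $G=\{j:w_j^2\le T\}$ and $\sigma^2=P(w^21_G)$.*

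*(a) If $\mu(G^c)>\delta$, then $\Pr(\langle x'^2\rangle\le L)\le\delta+o(1)$.*

*(b) For fixed $s\in(0,2]$ and $B>0$, there is a constant $T'$ such that, for $0\le f\le B$ and on the event $\langle x'^2\rangle\le L$,*

$$\big\langle f\,(|x'|\wedge T')^s\big\rangle\ge\mathrm E|g|^s\,\langle f\sigma^s\rangle-\delta-o_p(1).$$

*Proof.* Since $\sum_j\pi_jw_j^2=\langle x^2\rangle\le L$, the set $G_0=\{w^2\le2L\}$ has $\pi(G_0)\ge1/2$. We take $T\ge2L$, so that $G\supseteq G_0$.

(a) We use Esseen's concentration function inequality [12, Chapter 2]. For i.i.d. real variables $Y_1,Y_2,\dots$ and $\Lambda>0$, it states that

$$\sup_c\Pr\Big(\Big|\sum_{l\le r}Y_l-c\Big|\le\Lambda\Big)\le C_0\Lambda\Big(r\,\mathrm E\min\{(Y_1-Y_2)^2,\Lambda^2\}\Big)^{-1/2},$$

where $C_0$ is an absolute constant. Take $Y_l=b_{iJ_l}$ and $\Lambda^2=16L/\delta$. On the event $\{J_1\notin G,\ J_2\in G_0\}$, use

$$\min\{(Y_1-Y_2)^2,\Lambda^2\}\ge\tfrac12\min\{Y_1^2,\Lambda^2\}-Y_2^2 .$$

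With (A.3), this gives

$$r\,\mathrm E\min\{(Y_1-Y_2)^2,\Lambda^2\}\ge\tfrac14(P1_{G^c})_i\min\{T,K\Lambda^2\}-2L .$$

Let $Q=\{i:(P1_{G^c})_i\ge\delta/2\}$. Since $\langle P1_{G^c}\rangle>\delta$, we have $\mu(Q)\ge\delta/2$. For a large enough constant $T$ and all large $K$, Esseen's inequality gives $\Pr(|\xi_i|\le\Lambda)\le\delta/2$ for every $i\in Q$.

If $\langle x'^2\rangle\le L$ and (A.5) holds, then $\langle\xi^2\rangle\le4L$, so $\mu\{|\xi|>\Lambda\}\le\delta/4$. At least half of the mass of $Q$ then has $|\xi_i|\le\Lambda$. By Markov's inequality, this has probability at most $\delta$.

(b) Choose $T'$ and an even function $\psi$, nondecreasing on $[0,\infty)$ and with three bounded derivatives, such that

$$0\le\psi(u)\le(|u|\wedge T')^s,\qquad\mathrm E\psi(vg)\ge v^s\,\mathrm E|g|^s-\delta/B\quad\text{for }0\le v\le\sqrt T .$$

By (A.5), $\langle f\psi(x')\rangle=\langle f\psi(\xi)\rangle+o_p(1)$ on the stated event. Shifting a centered Gaussian increases its absolute value stochastically, so $\mathrm E_g\psi(c+\sigma g)\ge\mathrm E_g\psi(\sigma g)$. Lemma A.3 completes the proof. ∎

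**Proof of Theorem 2.1.** *Lower bound.* By regularity and $F_m\le1$, it suffices to work on the event $\max_{t\le m}R_t\le L$, for an arbitrary fixed $L\ge1$.

Fix $\eta,\theta\in(0,1)$ and $T_0$. Define $f_m=1$ and $f_{t-1}=(Pf_t)/(q_t+\eta)$. These vectors are at most $\eta^{-m}$, and they are deterministic because the rule is a schedule.

Given $T_{t-1}$, apply Lemma A.4 with $s=2$, $f=f_t$ and $\delta=\theta/(1+\eta^{-m}T_{t-1}^2)$, and set $T_t=T'$. By reversibility, $\langle f_t\sigma^2\rangle\ge\langle f_{t-1}x_{t-1}^21_G\rangle$. Outside an event of probability $\theta+o(1)$, we therefore have

$$\langle f_t(|x_t|\wedge T_t)^2\rangle\ge\langle f_{t-1}(|x_{t-1}|\wedge T_{t-1})^2\rangle-\theta-o_p(1).$$

Chain these inequalities, and use the vectors $(q_t+\eta)/(1+\eta)$ in (A.1). Outside an event of probability $m\theta+o(1)$, this gives

$$R_m\ge(1+\eta)^{-m}\Phi_m\big(x_0^21_{\{|x_0|\le T_0\}}\big)-m\theta-o_p(1).$$

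Since $\mu\{|x_0|>T_0\}\le T_0^{-2}$, the claim follows from (A.2) on letting $T_0\to\infty$ and $\eta,\theta\to0$.

*Upper bound.* Take vectors $q_t^*$ whose value in (A.1), for $a=x_0^2$, is at most $F_m+\eta$. Define

$$\bar q_t=\min\{(1-\eta)q_t^*+\eta,\ m\eta^{-m}\},\qquad f_m=1,\qquad f_{t-1}=\frac{Pf_t}{\bar q_t}. \tag{A.7}$$

Then $\langle\bar q_t\rangle\le1$, and the $f_t$ lie between positive constants that depend only on $\eta$ and $m$. Each reciprocal $1/\bar q_t$ is at most $1/\eta$, and the truncation raises it by at most $\eta^m/m$. Hence

$$\langle f_0x_0^2\rangle\le(1-\eta)^{-m}(F_m+\eta)+\eta. \tag{A.8}$$

The schedule $\pi_t=(1-\eta)\mu\bar q_t/\langle\bar q_t\rangle+\eta\tau/\rho$ is regular. At step $t$, conditionally on the past,

$$\mathrm E\langle f_t\xi^2\rangle\le\langle(Pf_t)\,x_{t-1}^2/q_t\rangle\le(1-\eta)^{-1}\langle f_{t-1}x_{t-1}^2\rangle .$$

When (A.5) holds, $\langle f_tx_t^2\rangle\le(1+o(1))\langle f_t\xi^2\rangle$. Let $\Omega$ be the event that (A.5) holds at every step. Iterating gives

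$$\mathrm E(R_m1_\Omega)\le(1+o(1))(1-\eta)^{-m}\langle f_0x_0^2\rangle .$$

Now use (A.8) and take $\eta$ small. ∎

## Appendix B. Proof of Theorem 2.2

Fix $k\ge1$, $L\ge1$ and $\theta>0$. We claim that, uniformly over states with $\langle x^2\rangle\le L$ and probabilities satisfying Condition 2.2(a),

$$\Pr\Big(\langle x'^2\rangle\le L\ \text{ and }\ \Phi_{k-1}(x'^2)<c_k\Phi_k(x^2)-\theta\Big)\to0. \tag{B.1}$$

Fix a small $\delta$, and take $T$, $G$ and $\sigma$ from Lemma A.4. If $\mu(G^c)>\delta$, the probability in (B.1) is at most $\delta+o(1)$. So assume that $\mu(G^c)\le\delta$.

Let $u=\sigma^{2/k}$, so that $0\le u\le T^{1/k}$. The norm $N_{k-1}$ depends only on absolute values. It therefore has a supporting functional $f\ge0$ at $u$:

$$\langle fu\rangle=N_{k-1}(u),\qquad\langle f|v|\rangle\le N_{k-1}(v)\quad\text{for all }v .$$

The vector $f$ is determined before the sample is drawn.

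By Lemma A.1, $\langle f1_Q\rangle\le\mu(Q)^{1/k}$ for every set $Q$. Thus $\langle f\rangle\le1$, and $\langle f1_{\{f>B\}}\rangle\le B^{-1/k}$. With $B=T\delta^{-k}$, we obtain

$$\langle(f\wedge B)u\rangle\ge N_{k-1}(u)-\delta .$$

Apply Lemma A.4(b) with $s=2/k$ and the weights $f\wedge B$. On the event $\langle x'^2\rangle\le L$,

$$\Phi_{k-1}(x'^2)^{1/k}=N_{k-1}(|x'|^{2/k})\ge\big\langle(f\wedge B)|x'|^{2/k}\big\rangle\ge c_k^{1/k}\,\Phi_{k-1}(\sigma^2)^{1/k}-2\delta-o_p(1).$$

Since $\sigma^2=P(x^21_G/q)$, the definition of $\Phi_k$ gives $\Phi_{k-1}(\sigma^2)\ge\Phi_k(x^21_G)$. By (A.2) and $\Phi_k(x^2)\le L$, the difference $\Phi_k(x^2)-\Phi_k(x^21_G)$ tends to zero with $\delta$, uniformly. Letting $\delta\to0$ proves (B.1).

Now apply (B.1) at step $t$ with $k=m-t+1$. On the event $\max_{t\le m}R_t\le L$, except with probability $o(1)$,

$$R_m=\Phi_0(x_m^2)\ge c_1\Phi_1(x_{m-1}^2)-\theta\ge\dots\ge c_1\cdots c_mF_m-m\theta .$$

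The same bound is trivial if $R_m>L$. By regularity, the limiting probability that $\max_{t<m}R_t>L$ tends to zero as $L\to\infty$. ∎

## Appendix C. Proof of Theorem 2.3

We show that, uniformly over nonzero states and probabilities satisfying Condition 2.2(a),

$$\mathrm E\,\Phi_{k-1}(x'^2)\ge(c_k-o(1))\,\Phi_k(x^2). \tag{C.1}$$

Take any sequence of states and probabilities with $r\to\infty$. By homogeneity, assume that $\langle w^2\rangle=1$. Passing to a subsequence, assume that $w\to\bar w$.

The numbers $n_j$ of draws of feature $j$ are independent Poisson variables with means $r\pi_j\to\infty$. Hence $W\to I$ in probability, and

$$\xi_i=\sum_j\frac{H_{ij}w_j}{\sqrt{d\mu_i}}\cdot\frac{n_j-r\pi_j}{\sqrt{r\pi_j}}$$

converges jointly in law to a centered Gaussian vector $\bar\xi$ with variances $P\bar w^2$. By (A.4), $x'$ has the same limit. Fatou's lemma and Jensen's inequality for the norm $N_{k-1}$ give

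$$\liminf\mathrm E\,\Phi_{k-1}(x'^2)\ge\mathrm E\,N_{k-1}(|\bar\xi|^{2/k})^k\ge N_{k-1}\big(\mathrm E|\bar\xi|^{2/k}\big)^k=c_k\Phi_{k-1}(P\bar w^2).$$

On the other hand, $\Phi_k(x^2)\le\Phi_{k-1}(Pw^2)\to\Phi_{k-1}(P\bar w^2)>0$. This proves (C.1).

Iterating conditional expectations gives the lower bound, and $F_m>0$ by Lemma A.1. The upper bound in Appendix A used only (A.5) and $\mathrm E\xi^2\le Pw^2$, both of which hold here. ∎

## Appendix D. Proof of Theorem 3.1

Let $X=V\Sigma(\Sigma^2+\lambda I)^{-1/2}$. Then $H=XX^T$, $\|X\|\le1$ and $\|X^j\|^2=H_{jj}\le D\nu_j$. Put $E_t=X^T(S_tS_t^T-I)X$. Let $\Omega_t$ be the event that $\|E_0\|\le\eta^{3/2}$ and $\|E_l\|\le\eta$ for $1\le l\le t$. By (A.6), the event $\Omega=\Omega_m$ has probability at least $1-\delta$.

Define

$$Z(v)=\sum_i\sqrt{\nu_i}\,|v_i|\le\|v\|,\qquad\Psi_t=Z(\tilde e_t)+2\eta^{-1/2}\|e_t-\tilde e_t\|,\qquad\alpha^2=\frac D{(1-\eta)r}.$$

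The assumption on $r$ gives $2\alpha\le\eta$.

*Reduction to the linear term.* At step $t$, let $\zeta=X^T(W-I)e_{t-1}$. By (A.4), $e_t=Xu$ for a vector $u$ with $(I+E_t)u=\zeta$. Applying (A.4) to the pilot sample gives $e_t-\tilde e_t=X(I+E_0)^{-1}E_0u$. On $\Omega_t$ it follows that

$$\|e_t\|\le\frac{\|\zeta\|}{1-\eta},\qquad\Psi_t\le Z(e_t)+3\eta^{-1/2}\|e_t-\tilde e_t\|\le Z(X\zeta)+5\eta\|\zeta\|. \tag{D.1}$$

*The linear term.* Condition on the past, and write $e=e_{t-1}$ and $\tilde e=\tilde e_{t-1}$. Split $\zeta=\zeta'+\zeta''$ according to $e=\tilde e+(e-\tilde e)$. The two parts of the mixture give

$$\mathrm E\|\zeta'\|^2\le\sum_j\frac{H_{jj}\tilde e_j^2}{r\pi_j}\le\alpha^2Z(\tilde e)^2,\qquad\mathrm E\|\zeta''\|^2\le\frac{\alpha^2}\eta\|e-\tilde e\|^2 .$$

In particular, $\mathrm E\|\zeta\|\le\alpha\Psi_{t-1}$.

The entry $(X\zeta')_i$ is a centered sum of $r$ independent copies of $H_{iJ}\tilde e_J/(r\pi_J)$. Since $|H_{ij}|\le D\sqrt{\nu_i\nu_j}$, each centered summand is bounded by $2\alpha^2\sqrt{\nu_i}\,Z(\tilde e)$.

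We use the mean central limit theorem [13]: a sum of independent centered variables $Y_l$ with total variance $s^2>0$ is within Wasserstein distance $s^{-2}\sum_l\mathrm E|Y_l|^3$ of $N(0,s^2)$. It yields

$$\mathrm E|(X\zeta')_i|\le\sqrt{2/\pi}\,\big(\mathrm E(X\zeta')_i^2\big)^{1/2}+2\alpha^2\sqrt{\nu_i}\,Z(\tilde e).$$

Multiply by $\sqrt{\nu_i}$, sum over $i$, and apply the Cauchy–Schwarz inequality. Adding $\mathrm EZ(X\zeta'')\le\mathrm E\|\zeta''\|$, we get

$$\mathrm EZ(X\zeta)\le\alpha\big(\sqrt{2/\pi}+2\alpha\big)\Psi_{t-1}.$$

With (D.1), this gives

$$\mathrm E(\Psi_t1_{\Omega_t})\le\alpha\big(\sqrt{2/\pi}+6\eta\big)\,\mathrm E(\Psi_{t-1}1_{\Omega_{t-1}}),\qquad\mathrm E(\|e_m\|1_\Omega)\le\frac\alpha{1-\eta}\,\mathrm E(\Psi_{m-1}1_{\Omega_{m-1}}).$$

*The initial value.* Since $e_0$ is deterministic,

$$\mathrm E\|X^T(S_0S_0^T-I)e_0\|^2\le\frac D{r_0}\|e_0\|^2\le\frac{\eta^3}3\|e_0\|^2 .$$

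On $\Omega_0$ we have $e_0-\tilde e_0=X(I+E_0)^{-1}X^T(S_0S_0^T-I)e_0$. Hence $\mathrm E(\Psi_01_{\Omega_0})\le(1+2\eta)\|e_0\|$.

For $\eta\le1/10$, both $(1+2\eta)(1-\eta)^{-3/2}$ and $(1+6\eta\sqrt{\pi/2})(1-\eta)^{-1/2}$ are at most $1+9\eta$. Multiplying the bounds proves the theorem. ∎

## Appendix E. Proof of Theorem 3.2

We first turn the inequality of Lemma A.4(b) into an equality under a moment condition.

**Lemma E.1.** *Fix $L$, $b>2$ and $s\in(0,2]$. Suppose that $w=w'+w''$ with $\langle|w'|^b\rangle\le L$ and $\langle w''^2\rangle=o(1)$. Then, for $0\le f\le L$,*

$$\langle f|x'|^s\rangle=\mathrm E|g|^s\,\big\langle f\,(Pw'^2)^{s/2}\big\rangle+o_p(1).$$

*Proof.* The map $v\mapsto\langle f|v|^s\rangle$ is uniformly continuous on bounded subsets of $L^2(\mu)$, with a modulus independent of the problem. The map $v\mapsto\sqrt{Pv^2}$ is $1$-Lipschitz on $L^2(\mu)$, and $\mathrm E\langle\xi(v)^2\rangle\le\langle v^2\rangle$.

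Let $v=w'1_{\{w'^2\le T\}}$, so that $\langle(w'-v)^2\rangle\le LT^{1-b/2}$. By (A.5) and the facts above, it suffices to prove the claim with $\xi(v)$ and $v$ in place of $x'$ and $w'$, and then let $T\to\infty$.

By (A.3), $\mathrm E\xi_i(v)^4\le3T^2+4T^2/K$. For any $\delta>0$, choose a bounded $\psi$ with three bounded derivatives such that $|\psi(u)-|u|^s|\le\delta(1+u^4)$. Apply Lemma A.3 with $G=\{1,\dots,p\}$, and let $\delta\to0$. ∎

**Proof of Theorem 3.2.** Take $\bar q_t$ and $f_t$ from (A.7), and set

$$h_t=\sqrt{Pf_t}=\sqrt{f_{t-1}\bar q_t},\qquad a_t=\sqrt\mu\,h_t,\qquad Z_{t-1}=\langle h_t|x_{t-1}|\rangle .$$

The vectors $h_t$ lie between positive constants. The rule is regular because $\pi_t\ge\eta(\mu+\tau/\rho)/2$.

By (A.4) and (A.6) with $Y=V$, the pilot satisfies $\|\tilde e_t-e_t\|\le o_p(1)\|e_t\|$ for all $t$ simultaneously. At step $t$, let $\tilde x$ be $\tilde e_{t-1}$ normalized like $x=x_{t-1}$. Put $w'=\tilde x/\sqrt q$ and $w''=(x-\tilde x)/\sqrt q$. Then $\langle w''^2\rangle=o_p(1)$, and

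$$w'^2\le\frac{\langle h_t|\tilde x|\rangle}{1-\eta}\cdot\frac{|\tilde x|}{h_t}.$$

Hence $\langle w'^4\rangle=O_p(1)$, so Lemma E.1 applies. The same bound gives

$$\langle f_tPw'^2\rangle=\langle h_t^2w'^2\rangle\le(1-\eta)^{-1}Z_{t-1}^2+o_p(1).$$

For $t<m$, use Lemma E.1 with $s=1$, then the Cauchy–Schwarz inequality and $\langle\bar q_{t+1}\rangle\le1$:

$$Z_t^2=\frac2\pi\Big\langle\sqrt{f_t\,\bar q_{t+1}\,Pw'^2}\Big\rangle^2+o_p(1)\le\frac2\pi\cdot\frac{Z_{t-1}^2}{1-\eta}+o_p(1).$$

For $t=m$, the case $s=2$ gives $R_m\le(1-\eta)^{-1}Z_{m-1}^2+o_p(1)$. Finally, $Z_0^2\le\langle f_0x_0^2\rangle$. By (A.8), a small $\eta$ proves the first claim.

For (3.1), repeat the argument with $\bar q_t=1$. Then $h_t=1$, $a_{t,i}\propto\|H_i\|$ and $Z_0^2=F_1$. ∎

## Appendix F. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** As in Appendix B, work on the event $\max_{t\le m}R_t\le L$. By Lemma A.4(a), outside an event of probability $m\delta+o(1)$, we have $\mu(G^c)\le\delta$ at every step. The Cauchy–Schwarz inequality gives

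$$\langle\sigma^2\rangle^{1/2}=\langle x^21_G/q\rangle^{1/2}\ge\langle|x|1_G\rangle\ge\langle|x|\rangle-\sqrt{L\delta}.$$

The vector $\sigma^2$ is within $\vartheta T$ of its mean in $L^2(\mu)$. Therefore $\langle\sigma\rangle\ge\langle\sigma^2\rangle^{1/2}-\sqrt{\vartheta T}$.

Apply Lemma A.4(b) with $f=1$, taking $s=1$ for $t<m$ and $s=2$ for $t=m$. Letting $\delta\to0$ gives

$$\langle|x_t|\rangle\ge\sqrt{2/\pi}\,\langle|x_{t-1}|\rangle-o_p(1),\qquad R_m\ge\langle|x_{m-1}|\rangle^2-o_p(1).$$

Since $\langle|x_0|\rangle^2=F_1$, the theorem follows. ∎

**Proof of Theorem 4.2.** Regularity follows from $\pi_t\ge\eta\mu=\eta\tau/\rho$. In this example $x_0=1$, and $P$ averages over the copies of a feature. Both rules keep $w$ constant over the copies, so $Pw^2=w^2$.

(i) Let $k=m-t+1$ and $M=\langle|x|^{2/(k+1)}\rangle$. Then $w^2\le(1-\eta)^{-1}M|x|^{2k/(k+1)}$. Lemma E.1 applies with $b=2(k+1)/k$ and gives

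$$\langle|x'|^{2/k}\rangle^k=c_k\langle|w|^{2/k}\rangle^k+o_p(1)\le\frac{c_k}{1-\eta}\,\langle|x|^{2/(k+1)}\rangle^{k+1}+o_p(1).$$

Chaining these $m$ inequalities proves (i).

(ii) Let $M=\langle|x|\rangle$. Then

$$M(|x|-\eta M)\le w^2\le\frac{M|x|}{1-\eta},$$

so $\langle|w^2-M|x||\rangle\le3\eta M^2$. For $0<s\le2$, Lemma E.1 with $b=4$ gives

$$\langle|x'|^s\rangle=\mathrm E|g|^s\,M^{s/2}\langle|x|^{s/2}\rangle+O(\eta^{s/2}M^s)+o_p(1).$$

By induction on $t$,

$$\langle|x_t|^s\rangle=(\omega_0\cdots\omega_{t-1})^{s/2}\prod_{j=0}^{t-1}\mathrm E|g|^{s2^{-j}},$$

up to $o_p(1)$ and a term that vanishes with $\eta$. Taking $t=m$ and $s=2$ proves (ii). ∎
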